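\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[]{Intermittency of Stochastic Gradient Descent applied to the Poisson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F10, 65N06, 60K35, 60F10}
\keywords{Stochastic Gradient Descent, Kaczmarz method, Poisson equation, maximum norm, energy cascade}

\begin{abstract}
We consider stochastic gradient descent (the randomized Kaczmarz method) for $Ax=b$, where $A$ is the Dirichlet Laplacian on a cube of $n$ points in $\Z^d$. Steinerberger showed that the method smoothes the error in an $\ell^2$ sense. We ask whether it also does so pointwise. If $b$ samples any nonzero continuous function and $x_0=0$, then, with high probability,
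$$ \sup_{k\geq 0}\frac{\|Ax_k-b\|_\infty}{\|b\|_\infty}\asymp
\begin{cases} (\log n)^{1/2+d/8} & d=1,2,3,\\ \log n/\sqrt{\log\log n} & d=4,\\ \log n & d\geq 5.\end{cases}$$
For the gradient flow this ratio is bounded. The exponents $5/8$, $3/4$ and $7/8$ come from rare local orders of the updates which run the energy cascade backwards and compress a wide bump to the scale of the grid.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Stochastic Gradient Descent.}
Let $A\in\R^{n\times n}$ be invertible with rows $a_1,\dots,a_n$ and let $x$ solve $Ax=b$. Stochastic gradient descent for $\|Ax-b\|^2\to\min$, in the form of the randomized Kaczmarz method \cite{nsw,sv}, draws $i$ with probability $\|a_i\|^2/\|A\|_F^2$ and sets
$$ x_{k+1}=x_k+\frac{b_i-\langle a_i,x_k\rangle}{\|a_i\|^2}a_i.$$
Throughout, $\|\cdot\|$ is the $\ell^2$ norm. Our starting point is the following inequality.

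\begin{thm}[Steinerberger \cite{reg}] With $\alpha=\max_i\|Aa_i\|^2/\|a_i\|^2$ and given $x_k$,
$$ \E\,\|Ax_{k+1}-b\|^2\leq\Big(1+\frac{\alpha}{\|A\|_F^2}\Big)\|Ax_k-b\|^2-\frac{2}{\|A\|_F^2}\|A^T(Ax_k-b)\|^2.$$
\end{thm}

For a discrete Laplacian, this is interpreted in \cite{reg} as an estimate between Sobolev norms: energy cascades from large to small singular values and the error becomes smoother. The inequality averages over all equations and over all runs. It is natural to ask for the pointwise counterpart: \emph{how large does the residual of the worst equation become during a single run?}

We answer this for the standard discretization. Let
$$ (Lv)(i)=\sum_{|j-i|=1}\big(v(i)-v(j)\big),\qquad i\in\Z^d.$$
From now on, $A$ is the restriction of $L$ to the cube $\{1,\dots,N\}^d$ with zero boundary values, and $n=N^d$. The constants $c,C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on $d$.

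\subsection{A Motivating Example.}
Take $d=1$, $b=(1,\dots,1)$ and $x_0=0$. The residual of the gradient flow is $e^{-tA^2}b$, and its entries stay bounded (Lemma \ref{heat}). A step of stochastic gradient descent at an interior site $i$ sets the residual $\rho(i)$ to zero, adds $\frac23\rho(i)$ at $i\pm1$ and subtracts $\frac16\rho(i)$ at $i\pm2$. The residual therefore becomes rough immediately.

There are two obvious guesses for its maximum. If the fluctuations were Gaussian, it would be $(\log n)^{1/2}$. Alternatively, the worst equation might be one that is never selected during about $n\log n$ consecutive steps. Such an equation collects a residual of about $(\log n)^{1/4}$ from its neighbors, or $(\log n)^{d/4}$ in dimension $d\leq3$ (see \eqref{laplace}). Both guesses are too small in each of the dimensions $1,2,3$. In our example, the answer is $(\log n)^{5/8}$.

\subsection{Related results.}
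Strohmer \& Vershynin \cite{sv} proved exponential convergence in mean square. The transfer of energy to small singular values was studied by Jiao, Jin \& Lu \cite{jjl} and Steinerberger \cite{small,reg}. Derezi\'nski \& Dong \cite{dd} recently obtained $\E\|Ax_k-b\|^2\leq3\|A\|_F^2\|x_0-x\|^2/(k+1)$ for all matrices, which has the optimal order in $k$. In our example these $\ell^2$ estimates bound the worst residual only by a power of $n$. Kaczmarz relaxation is also a classical multigrid smoother \cite{brandt}, and $L^p$ smoothing estimates for deterministic relaxation schemes can be found in \cite{lp}. The closest pointwise results concern the averaging process \cite{al}, which is the Kaczmarz method for the discrete gradient: Sau \cite{sau} proved pointwise second moment bounds for its gradients. That process has a maximum principle and ours does not. We know of no earlier result on the maximum of the residual in our setting.

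We borrow four ideas. Many successive projections onto nearby subspaces can turn a vector almost without shortening it, see Aharonov \& Vardi \cite{av} and Kopeck\'a \& Paszkiewicz \cite{kp}. Many tiny obstacles can act like a solid one, see Rauch \& Taylor \cite{rt}. We also use the duality of linear particle systems \cite[Chapter IX]{liggett} and Maz'ya's smooth truncation \cite[Chapter 3]{ah}.

\section{Results}

\subsection{Main Result.}
We abbreviate
$$ g(p)=\begin{cases}p^{1-d/4}& d\leq3,\\ \log p& d=4,\\ 1& d\geq5,\end{cases}\qquad\qquad \Phi(p)=\frac{p}{\sqrt{g(p)}}.$$
The function $g(p)$ is the order of the diagonal entries of $(p^{-1}+L^2)^{-1}$.

\begin{theorem}\label{main}
Let $d\geq1$ and let $n$ be sufficiently large. For every $b$ and $x_0$, with probability at least $1-C/n$,
$$ \sup_{k\geq0}\|Ax_k-b\|_\infty\leq C\,\Phi(\log n)\,\|Ax_0-b\|_\infty.$$
Conversely, let $f:[0,1]^d\to\R$ be continuous, $b_i=f(i/(N+1))$ and $x_0=0$. With probability tending to $1$ as $N\to\infty$,
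$$ \max_{k\leq Cn\log n}\|Ax_k-b\|_\infty\geq c\,\Phi(\log n)\,\|f\|_\infty.$$
\end{theorem}

The upper bound covers the entire run and needs no smoothness. The lower bound shows that smoothness would not help. We make no attempt to optimize the constants.

\subsection{Higher Moments.}
Theorem \ref{main} comes from the tail of a single entry, which is best described in continuous time. We give row $i$ an independent Poisson clock of rate $\nu_i=\|a_i\|^2\asymp1$ and use the row whenever its clock rings. The successive states are then the iterates $x_k$. A ring at $i$ changes the residual $\rho=b-Ax_k$ by
\begin{equation}\label{update}
\rho\mapsto\rho-\nu_i^{-1}\rho(i)\,A^2e_i.
\end{equation}
We write $\rho_t$ for the residual at time $t$. Replacing $A$ by $L$ and $\nu_i$ by $\nu=4d^2+2d$ gives the same process on $\Z^d$ (see \eqref{local}).

\begin{theorem}\label{moments}
Let $p\geq C$. On any cube and on $\Z^d$, for all $t\geq 0$ and all sites $i$,
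$$ \big(\E\,|\rho_t(i)|^p\big)^{1/p}\leq C\,\Phi(p)\,\|\rho_0\|_\infty.$$
On $\Z^d$ with $\rho_0\equiv1$, we have $(\E\,|\rho_t(i)|^p)^{1/p}\geq c\,\Phi(p)$ for all $t\geq Cp$.
\end{theorem}

A typical entry is thus of order one, but its moments grow faster than those of a Gaussian. In dimension $d\leq 3$, the residual reaches a large height $u$ with probability $\exp(-\Theta(u^{8/(4+d)}))$ at late times.

\subsection{An Explanation: the Reverse Cascade.}
A \emph{schedule} is a finite list of pairs $(S_j,t_j)$, $1\leq j\leq J$, of finite nonempty sets $S_j\subset\Z^d$ and durations $t_j$. A run follows the schedule if no clock in $S_1$ rings during the first $t_1$ units of time, no clock in $S_2$ rings during the next $t_2$ units, and so on. The \emph{cost} is $\sum_j|S_j|t_j$, and a schedule of cost $q$ is followed with probability $e^{-\nu q}$. Let $P_S$ be the projection that sets the entries in $S$ to zero, and let $H_S=LP_SL$. Conditionally on following the schedule, the expected error is multiplied by the $\ell^2$ contraction
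$$ B=e^{-t_JH_{S_J}}\cdots e^{-t_1H_{S_1}}.$$
The reversed schedule produces $B^T$.

Let $\phi\geq0$ be the continuous radial function on $\R^d$ with $\int\phi^2=1$ that is constant for $|\xi|\leq1$, harmonic for $1<|\xi|<2$ and zero for $|\xi|\geq2$. Let $\phi_w(i)=w^{-d/2}\phi(i/w)$. This is a bump of width $w$ on $\Z^d$, and $\|\phi_w\|\to1$ as $w\to\infty$.

\begin{theorem}\label{reverse}
Let $d\leq3$ and $\delta>0$. There are $w_0$ and $K$, depending only on $d$ and $\delta$, such that for every $\ell\geq w_0$ some schedule of cost at most $K\ell^4$ satisfies
$$ \|B\phi_{w_0}-\phi_\ell\|\leq\delta\qquad\mbox{and}\qquad\|B^T\phi_\ell-\phi_{w_0}\|\leq\delta.$$
\end{theorem}

Almost all the energy of an arbitrarily wide bump can therefore be moved to a bounded scale. Up to a constant, this costs no more than ignoring one equation for the lifetime $\ell^4$ of the bump.

This suggests the exponents. Ignoring one equation for a time $\ell^4$ creates a bump of width $\ell$ and height $\ell^2$ in $x_k$. Its norm is $\ell^{2+d/2}$, and compressing it gives a residual of that size. Among $n$ sites we expect to see events of cost $\ell^4\asymp\log n$, which leads to $(\log n)^{1/2+d/8}$. The proof of the lower bound follows this mechanism backwards in time.

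\section{Proofs}

We write $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. We will often use that the Fourier symbol $\sigma(\omega)=\sum_l(2-2\cos\omega_l)$ of $L$ is comparable to $|\omega|^2$ on $[-\pi,\pi]^d$.

\subsection{Proof of Theorem 1}
We first record that the process is local. Let $\rho_t^{(m)}(i)$ be the value at $i$ when all clocks at distance more than $2m$ from $i$ are switched off. It depends only on the clocks and the initial data within distance $2m$ of $i$. By \eqref{update}, it can differ from $\rho_t(i)$ only if there is a chain of $m$ rings at decreasing times in $[0,t]$ that starts within distance $2$ of $i$ and moves by at most $2$ in each step. Counting such chains gives
\begin{equation}\label{local}
\PP\big(\rho_t(i)\neq\rho_t^{(m)}(i)\big)\leq (Ct)^m/m!.
\end{equation}
On $\Z^d$, the same argument shows that $\rho^{(m)}_t(i)$ is eventually constant in $m$, and this defines the process.

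\begin{proof}[Proof of Theorem \ref{main}, assuming Theorem \ref{moments}]
Let $\|\rho_0\|_\infty=1$. We apply Markov's inequality with $p=15\log n$ at all sites and all times in $n^{-8}\Z\cap[0,n^5]$. With probability $1-O(1/n)$, all these values are $O(\Phi(\log n))$. The probability that some interval of this time grid contains two rings is $O(n^{13}\cdot n^{-14})$. This takes care of all iterates up to time $n^5$.

The error $r_t=A^{-1}\rho_t$ evolves by orthogonal projections, so $\|r_t\|$ never increases, and $\frac{d}{dt}\E\|r_t\|^2=-\E\|Ar_t\|^2$. Since $\|A^{-1}\|\lesssim n^2$, we get $\E\|r_t\|^2\lesssim n^5e^{-cn}$ at $t=n^5$. With probability $1-O(1/n)$, all later residuals are thus bounded by $1$.

For the lower bound, let $\rho'$ be the process on $\Z^d$ with $\rho'_0\equiv1$. Theorem \ref{moments} and the Paley--Zygmund inequality for $|\rho'_t(i)|^p$ give, at $t=Cp$,
$$ \PP\big(|\rho'_t(i)|\geq c\,\Phi(p)\big)\geq\frac14\left(\frac{\|\rho'_t(i)\|_{L^p}}{\|\rho'_t(i)\|_{L^{2p}}}\right)^{2p}\geq e^{-Cp}.$$
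We choose $p\asymp\log n$ so that the right-hand side is $n^{-1/4}$. We may assume $\|f\|_\infty=\max f=1$. Given $\eta>0$, fix a cube $Q\subset(0,1)^d$ on which $f\geq1-\eta$. Let $m=\lceil\log^2n\rceil$ and pick $\lceil\sqrt n\rceil$ sites at mutual distance more than $4m$ whose $3m$-neighborhoods lie in $(N+1)Q$. Let $\rho''$ be the process on $\Z^d$ started from $(b-1)1_{(N+1)Q}$, and use the same clocks for $\rho,\rho',\rho''$ in these neighborhoods.

By \eqref{local} and linearity, with probability $1-o(1)$ we have $\rho_t=\rho'_t+\rho''_t$ at all chosen sites, and $\rho'_t$ agrees there with its localized version. The localized values are independent, and each exceeds $c\,\Phi(\log n)$ in modulus with probability at least $n^{-1/4}/2$. So one of them does, with probability $1-o(1)$. By Theorem \ref{moments} and Markov's inequality, $|\rho''_t|\leq C\eta\,\Phi(\log n)$ at all chosen sites with probability $1-o(1)$. We take $\eta$ small. Finally, with probability $1-o(1)$ only $O(n\log n)$ clocks ring before time $t$.
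\end{proof}

\subsection{Proof of Theorem 2: the upper bound}
We start with a standard estimate for the gradient flow.

\begin{lemma}\label{heat}
If $\|v\|_\infty\leq1$, then the differences of order $j=0,1,2$ of $e^{-\tau L^2}v$ are $O((1+\tau)^{-j/4})$.
\end{lemma}

\begin{proof}
Let $w=(1+\tau)^{1/4}$. The relevant Fourier multiplier is $e^{-\tau\sigma^2}$ times $j$ factors of the form $e^{\pm \mathrm{i}\omega_l}-1$. Its derivatives of order $k\leq d+1$ are $O(w^{k-j}e^{-c(w|\omega|)^4})$ on $[-\pi,\pi]^d$. Integration by parts bounds the kernel by $Cw^{-j-d}(1+|i|/w)^{-d-1}$, and this sums to $O(w^{-j})$.
\end{proof}

The lemma applies on the cube as well. Indeed, $e^{-\tau A^2}v$ is the restriction of $e^{-\tau L^2}\tilde v$, where $\tilde v$ is the extension of $v$ that is odd and $2(N+1)$-periodic in each coordinate.

Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $R\geq9$, let
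$$ \theta_R(\xi)=\vartheta(|\xi|/R)\quad(d\leq3),\qquad\theta_R(\xi)=\vartheta(\log|\xi|/\log R)\quad(d=4).$$
Then $\theta_R=1$ for $|\xi|\leq3$ and $\theta_R=0$ for $|\xi|\geq R$. In between, for $d=4$, we have $\theta_R\lesssim\log(R/|\xi|)/\log R$ and $|\nabla^j\theta_R|\lesssim|\xi|^{-j}/\log R$ for $1\leq j\leq3$. For all $d\leq4$ it follows that
\begin{equation}\label{cap}
\sum_{i\in\Z^d}\ \sup_{|\xi-i|\leq1}\Big(R^{-4}\theta_R^4+|\nabla\theta_R|^4+|\nabla^2\theta_R|^2\Big)\lesssim\frac1{g(R^4)}.
\end{equation}

\begin{lemma}\label{cutoff}
Let $w\geq9$, let $S\subset\Z^d$ be finite, and suppose that the differences of order $j=0,1,2$ of $v$ are $O(w^{-j})$. There is a function $\chi$, equal to $1$ on $S$, with
$$ \|L(\chi v)\|^2+w^{-4}\|\chi v\|^2\lesssim|S|/g(w^4).$$
\end{lemma}

\begin{proof}
For $d\geq5$ take $\chi=1_S$. For $d\leq4$ let $\theta^s=\theta_w(\cdot-s)$, $U=\sum_{s\in S}(\theta^s)^4$ and $\chi=1-\vartheta(U)$. The function $\chi$ vanishes unless $U\geq1/2$, and its derivatives vanish unless $1/2\leq U\leq1$. Where $U\leq1$, the H\"older and Cauchy--Schwarz inequalities give
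$$ |\nabla U|^4+|\nabla^2U|^2\lesssim\sum_{s\in S}\big(|\nabla\theta^s|^4+|\nabla^2\theta^s|^2\big).$$
Hence, everywhere on $\R^d$,
$$ w^{-4}\chi^2+w^{-2}|\nabla\chi|^2+|\nabla^2\chi|^2\lesssim\sum_{s\in S}\big(w^{-4}(\theta^s)^4+|\nabla\theta^s|^4+|\nabla^2\theta^s|^2\big).$$
By the discrete product rule, $|L(\chi v)(i)|^2+w^{-4}|(\chi v)(i)|^2$ is at most a constant times the supremum of the left-hand side over $|\xi-i|\leq1$. We conclude with \eqref{cap}.
\end{proof}

\begin{proof}[Proof of the upper bound]
By \eqref{local} and Fatou's lemma, it suffices to treat a cube. Let $\|\rho_0\|_\infty\leq1$, $r_0=A^{-1}\rho_0$ and $p\geq9^4$, and fix $t$. Start from a unit vector $y_0$, and let $y_s$ be projected onto $a_i^\perp$ whenever clock $i$ rings. We set
$$ X_s=\big\langle y_s,e^{-(t-s)A^2}r_0\big\rangle,\qquad Z_s=\exp\big(\lambda X_s+p\|y_s\|^2\big),\qquad\lambda=\pm c_0\sqrt{g(p)},$$
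where $c_0$ is a small constant. The projections are symmetric and the law of the clocks is invariant under time reversal. Thus $X_t$ has the law of $\langle y_0,r_t\rangle$.

Write $q=Ay_s$ and $v=e^{-(t-s)A^2}\rho_0$. Between rings, $X_s$ has derivative $\langle q,v\rangle$. A ring at $i$ decreases $X_s$ by $q_iv_i/\nu_i$ and $\|y_s\|^2$ by $q_i^2/\nu_i$. Therefore $\frac{d}{ds}\E Z_s=\E[DZ_s]$ with
$$ D=\sum_i\nu_i\big(e^{-\alpha_i-\beta_i^2}-1+\alpha_i\big),\qquad\alpha_i=\frac{\lambda q_iv_i}{\nu_i},\qquad\beta_i=|q_i|\sqrt{\frac p{\nu_i}}.$$
Since $v$ is bounded and $g(p)\leq p$, we have $|\alpha_i|\leq\beta_i/2$ for small $c_0$. Let $S=\{i:\beta_i\geq1\}$. For $i\in S$ we have $e^{-\alpha_i-\beta_i^2}\leq e^{-1/2}\leq2/3$. For $i\notin S$, the inequality $e^{-\alpha-\alpha^2}\leq1-\alpha$, valid for $|\alpha|\leq1/2$, gives
$$ e^{-\alpha_i-\beta_i^2}\leq(1-\alpha_i)e^{-3\beta_i^2/4}\leq(1-\alpha_i)(1-\beta_i^2/2)\leq1-\alpha_i-\beta_i^2/4.$$
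As $\nu_i\geq1$, we obtain
$$ D\leq-\frac{|S|}3-\frac p4\|P_Sq\|^2+\lambda\sum_{i\in S}q_iv_i.$$

The last sum has cancellation because $q$ is the Laplacian of a vector of norm at most $1$. Let $w^4=\min(p,9^4+t-s)$. By Lemma \ref{heat}, we can apply Lemma \ref{cutoff} to the odd extension of $v$. This extension vanishes on the boundary of the cube, so $A(\chi v)=L(\chi v)$ in the cube. Thus
$$ \Big|\sum_{i\in S}q_iv_i\Big|=\big|\langle y_s,A(\chi v)\rangle-\langle P_Sq,\chi v\rangle\big|\lesssim\sqrt{\frac{|S|}{g(w^4)}}\,\big(1+w^2\|P_Sq\|\big).$$
Since $w^4/g(w^4)\leq p/g(p)$, the second term contributes at most
$$ Cc_0\sqrt{p|S|}\,\|P_Sq\|\leq\frac{|S|}6+\frac p4\|P_Sq\|^2$$
to $D$. We are left with
$$ D\leq-\frac{|S|}6+Cc_0\sqrt{|S|\,\frac{g(p)}{g(w^4)}}.$$
If $w^4=p$, then $D\leq0$ for small $c_0$, because $|S|$ is an integer. Otherwise $t-s\leq p$ and $D\lesssim g(p)/g(9^4+t-s)$. Since $\int_0^pd\tau/g(9^4+\tau)\lesssim p/g(p)$, Gronwall's inequality yields
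$$ \E\,e^{\lambda X_t}\leq\E Z_t\leq e^{Cp}Z_0=e^{(C+1)p+\lambda X_0}.$$
We take $y_0=a_i/\|a_i\|$. Then $X_0=O(1)$ by Lemma \ref{heat}, and $X_t$ has the law of $\rho_t(i)/\|a_i\|$. Using both signs of $\lambda$ and $u^p\leq p^pe^u$ for $u\geq 0$, we get $\|\rho_t(i)\|_{L^p}\lesssim p/|\lambda|\lesssim\Phi(p)$.
\end{proof}

\subsection{Proof of Theorem 2: the lower bound}
From here on we work on $\Z^d$ with $\rho_0\equiv1$. The transpose of \eqref{update} is
$$ z\mapsto z-\nu^{-1}(L^2z)(i)\,e_i.$$
If we run these updates from a finitely supported $z_0$, then by time reversal $\sum_iz_T(i)$ has the law of $\langle\rho_T,z_0\rangle$. We have $\E\|z_t\|_1\leq e^{Ct}\|z_0\|_1$. While the clocks in $S$ are silent, the mean $z$ of this process and its Laplacian $y=Lz$ solve
\begin{equation}\label{mean}
\dot z=-P_SL^2z,\qquad\dot y=-H_Sy.
\end{equation}
We say that a schedule \emph{takes $z_0$ to $z^*$} if $z^*$ is the final value of this flow. In that case $Lz^*=BLz_0$.

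Suppose the schedule has cost at most $q$, and let $T\geq q$. The schedule ends by time $T$, and the flow with $S=\emptyset$ preserves $\sum_iz(i)$. Hence $\sum_iz^*(i)$ is the expectation of $\sum_iz_T(i)$ conditioned on an event of probability at least $e^{-\nu q}$. By H\"older's inequality and translation invariance,
\begin{equation}\label{holder}
\Big|\sum_iz^*(i)\Big|\leq e^{\nu q/p'}\,\|z_0\|_1\,\|\rho_T(0)\|_{L^{p'}}\qquad\mbox{for all }p'\geq1.
\end{equation}

\begin{lemma}\label{key}
There is a finitely supported $z_0$, depending only on $d$, such that for all large $p$ some schedule of cost $O(p)$ takes $z_0$ to a vector $z^*$ for which
$$ u=(p^{-1}+L^2)^{-1}L^2z^*\qquad\mbox{satisfies}\qquad\|u\|_\infty\gtrsim\sqrt{g(p)}.$$
\end{lemma}

\begin{proof}[Proof for $d\neq4$]
For $d\geq5$, take $z_0=e_0$ and the empty schedule. Then $u(0)$ is the average of $\sigma^2/(p^{-1}+\sigma^2)$, which is bounded below.

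For $d\leq3$, let $\ell=p^{1/4}$. Since $\phi$ is not harmonic on $\R^d$, we can fix $\zeta\in C_c^\infty(\R^d)$ with $-\int\phi\Delta\zeta=1$. Let $\zeta_\ell(i)=\ell^{2-d/2}\zeta(i/\ell)$. As $\ell\to\infty$,
$$ \|L\zeta_\ell\|\leq C_1,\qquad\langle\phi_\ell,L\zeta_\ell\rangle\to1,\qquad\|(p^{-1}+L^2)\zeta_\ell\|_1\lesssim\ell^{d/2-2}.$$
We use the schedule of Theorem \ref{reverse} with $\delta=1/(8C_1)$. The operator $L$ is bounded and has dense range in $\ell^2$, so there is a finitely supported $z_0$ with $\|Lz_0-\phi_{w_0}\|\leq\delta$. Then $\|Lz^*-\phi_\ell\|\leq2\delta$, and for large $p$
$$ \frac12\leq\langle Lz^*,L\zeta_\ell\rangle=\big\langle u,(p^{-1}+L^2)\zeta_\ell\big\rangle\lesssim\ell^{d/2-2}\|u\|_\infty=\frac{\|u\|_\infty}{\sqrt{g(p)}}.$$
The case $d=4$ is treated in \S\ref{four}.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $z^*$ and $u$ from Lemma \ref{key} and a site $s$ at which $|u|$ is maximal. We append the step $(\{s\},t)$ to the schedule, and let $F(t)$ be the resulting change of $\sum_iz(i)$. With $a=Le_s$ we have $H_{\{s\}}=L^2-aa^T$, and \eqref{mean} gives
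$$ F'(t)=(L^2z)(s)=\big\langle e^{-tH_{\{s\}}}Lz^*,a\big\rangle.$$
Let $\kappa=1/p$. By the Sherman--Morrison formula,
\begin{equation}\label{laplace}
\int_0^\infty\kappa e^{-\kappa t}F(t)\,dt=\big\langle Lz^*,(\kappa+L^2-aa^T)^{-1}a\big\rangle=\frac{u(s)}{\kappa\,\langle e_0,(\kappa+L^2)^{-1}e_0\rangle}.
\end{equation}
The denominator is comparable to $\kappa\int_{[-\pi,\pi]^d}(\kappa+|\omega|^4)^{-1}d\omega\asymp g(p)/p$. So \eqref{laplace} has modulus at least $c\,\Phi(p)$, and there is a $t$ with
$$ |F(t)|\gtrsim e^{t/(2p)}\,\Phi(p).$$
The schedules with and without the last step both have cost at most $q=Cp+t$, where we take $C\geq1$. We apply \eqref{holder} to both and obtain
$$ e^{t/(2p)}\,\Phi(p)\lesssim e^{\nu q/p'}\|\rho_T(0)\|_{L^{p'}}\qquad\mbox{for all }T\geq q,\ p'\geq1.$$
For $p'=q$, the upper bound shows that the right-hand side is $O(\Phi(q))$. Since $\Phi(q)\leq(C+t/p)\Phi(p)$, this forces $t\lesssim p$ and hence $q\lesssim p$. The choice $p'=p$ now proves the claim.
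\end{proof}

\subsection{Proof of Theorem 3}
We widen the bump in small steps. In each step we silence a sparse set of equations near the two spheres where the wider bump fails to be harmonic. The flow then nearly fixes the wider bump and nearly erases the difference between the two bumps. We begin with the second claim. Let $\Sigma_w=\{i\in\Z^d:||i|-w|\leq1\}$, and let $\eta(R)=R^{-1/2}$ for $d\leq3$ and $\eta(R)=(\log R)^{-1/2}$ for $d=4$.

\begin{lemma}\label{erase}
Let $d\leq4$, $0<\varepsilon\leq1/3$, $w/(1+\varepsilon)\leq w'\leq w$, $4\leq h\leq w$ and $R\geq9$. If $S\subset\Sigma_w\cup\Sigma_{2w}$ is $h$-separated, then for all $t>0$
$$ \big\|e^{-tH_S}(\phi_{w'}-\phi_w)\big\|\lesssim\varepsilon^2+\varepsilon\,\eta(R)+\frac w{h^2}+\frac{w^2R^2}{\sqrt t}.$$
\end{lemma}

\begin{proof}
Let $\tilde\phi(\xi)=(w/w')^{d/2}\phi(w\xi/w')$. Since $\phi$ is Lipschitz, $|\tilde\phi-\phi|\lesssim\varepsilon$. Therefore
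$$ \gamma=\int\tilde\phi\,\phi=1-\frac12\int(\tilde\phi-\phi)^2=1-O(\varepsilon^2).$$
The radial function $E=\tilde\phi-\gamma\phi$ is orthogonal to $\phi$. It is $O(\varepsilon)$, has Lipschitz constant $O(1)$, is constant for $r=|\xi|\leq3/4$, and vanishes for $r\geq2$. Define a radial solution of $-\Delta\psi=E$ by
$$ \psi(1)=0,\qquad\psi'(r)=-r^{1-d}\int_0^rE(s)s^{d-1}ds.$$
The function $r^{d-1}\phi'(r)$ is a nonzero constant on $(1,2)$ and zero elsewhere. Thus $0=\int E\phi=\int\nabla\psi\cdot\nabla\phi$ is a nonzero multiple of $\psi(2)-\psi(1)$. So $\psi$ vanishes on \emph{both} spheres.

The second derivatives of $\psi$ are Lipschitz. For $r\geq2$, $\psi'$ is an $O(\varepsilon)$ multiple of $r^{1-d}$, so $\psi$ is $O(\varepsilon r)$, $O(\varepsilon\log r)$ and $O(\varepsilon)$ for $d=1$, $d=2$ and $d\geq3$, respectively. It follows that $\Delta(\theta_R\psi)+E$, which is supported in $3\leq r\leq R$, is $O(\varepsilon R^{-(d+1)/2})$ for $d\leq3$ and $O(\varepsilon r^{-2}/\log R)$ for $d=4$. It also follows that $|\nabla^3(\theta_R\psi)|\lesssim(1+r)^{-(d+2)/2}$ almost everywhere. Let $\Psi(i)=w^{2-d/2}(\theta_R\psi)(i/w)$. Since $w^{-d/2}E(i/w)=\phi_{w'}(i)-\gamma\phi_w(i)$, Taylor's formula gives
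$$ \|L\Psi-(\phi_{w'}-\phi_w)\|\lesssim\varepsilon^2+\varepsilon\,\eta(R)+w^{-1},\qquad\|\Psi\|\lesssim w^2R^2.$$

Since $\psi$ vanishes on both spheres, $|\Psi|\lesssim w^{1-d/2}$ on $S$. The function
$$ \Psi_1=\sum_{s\in S}\Psi(s)\,\vartheta(2|\cdot-s|/h)$$
agrees with $\Psi$ on $S$. Its summands do not overlap and are supported in $|i|\leq3w$, so $\|L\Psi_1\|\lesssim w/h^2$ and $\|\Psi_1\|\lesssim w$. Finally, $H_S=(LP_S)(LP_S)^T$, and the spectral theorem gives $\|e^{-tH_S}LP_S\|\leq t^{-1/2}$. As $\Psi-\Psi_1$ vanishes on $S$,
$$ \|e^{-tH_S}L(\Psi-\Psi_1)\|\lesssim w^2R^2/\sqrt t.$$
Adding these estimates proves the lemma, since $w^{-1}\leq w/h^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reverse}]
We first construct one step. Let $\varepsilon\leq1/3$, $w\geq\varepsilon^{-50}$ and
$$ R=\varepsilon^{-2},\qquad h=\varepsilon^{24}w,\qquad t=\varepsilon^{-12}w^4.$$
Let $S$ be a maximal $h$-separated subset of $\Sigma=\Sigma_w\cup\Sigma_{2w}$. Then $|S|\lesssim(w/h)^d\leq\varepsilon^{-72}$, and the bound in Lemma \ref{erase} is $O(\varepsilon^2)$.

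We show that the flow nearly fixes $\phi_w$. The vector $\mu=L\phi_w$ is $O(w^{-1-d/2})$ on $\Sigma$, which has $O(w^{d-1})$ points. By harmonicity it is $O(w^{-4-d/2})$ elsewhere, and it vanishes for $|i|>2w+1$. Hence
$$ \|\mu1_\Sigma\|_1\lesssim w^{d/2-2},\qquad\|\mu1_{\Sigma^c}\|\lesssim w^{-4}.$$
Let $\mu'$ arise from $\mu1_\Sigma$ by moving the mass at each site to a nearest point of $S$. Put $\kappa=t^{-1/2}=\varepsilon^6w^{-2}$. For $|i-j|\leq h$ and $d\leq3$, Plancherel's theorem gives
$$ \|(L+\kappa)^{-1}(e_i-e_j)\|^2\lesssim\int_{\R^d}\frac{(h|\omega|)^{1/2}}{(|\omega|^2+\kappa)^2}\,d\omega\lesssim h^{1/2}\kappa^{(2d-7)/4}\leq\varepsilon^4w^{4-d}.$$
Therefore $v=(L+\kappa)^{-1}(\mu-\mu')$ has norm $\|v\|\lesssim\varepsilon^2+\kappa^{-1}w^{-4}\lesssim\varepsilon^2$. Now $L(\phi_w-v)=\mu'+\kappa v$ and $P_S\mu'=0$. Using $1-e^{-s}\leq\sqrt s$,
$$ \|(I-e^{-tH_S})\phi_w\|\leq\|v\|+\sqrt t\,\|P_SL(\phi_w-v)\|\leq2\|v\|.$$
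Together with Lemma \ref{erase}, this shows that for $w/(1+\varepsilon)\leq w'\leq w$
\begin{equation}\label{step}
\|e^{-tH_S}\phi_{w'}-\phi_w\|\lesssim\varepsilon^2,\qquad|S|\,t\lesssim\varepsilon^{-84}w^4.
\end{equation}

We now iterate, taking the smallest steps at intermediate scales. Let $\varepsilon_0\leq1/3$, $w_0=\varepsilon_0^{-50}$ and
$$ \varepsilon(w)=\varepsilon_0\max(w_0/w,\,w/\ell)^{1/50}.$$
On $[w_0,\ell]$ we have $\varepsilon(w)\leq\varepsilon_0$ and $\varepsilon(w)^{-50}\leq w$. Set $w_{j+1}=\min(\ell,(1+\varepsilon(w_j))w_j)$ until $\ell$ is reached, and use \eqref{step} with $\varepsilon=\varepsilon(w_j)$ to pass from $w_j$ to $w_{j+1}$. The steps are contractions, so the errors add. We compare the sums with integrals over the non-overlapping intervals $[w_j,(1+\varepsilon(w_j))w_j]$ and find
$$ \|B\phi_{w_0}-\phi_\ell\|\lesssim\sum_j\varepsilon(w_j)^2\lesssim\int_{w_0}^{2\ell}\varepsilon(w)\frac{dw}w\lesssim\varepsilon_0.$$
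In the same way, the cost is at most a constant times
$$ \int_{w_0}^{2\ell}\varepsilon(w)^{-85}w^3dw\leq\varepsilon_0^{-85}\int_0^{2\ell}(\ell/w)^{17/10}w^3dw\lesssim\varepsilon_0^{-85}\ell^4.$$
Lastly,
$$ \|B^T\phi_\ell-\phi_{w_0}\|^2\leq\|\phi_\ell\|^2+\|\phi_{w_0}\|^2-2\langle\phi_\ell,B\phi_{w_0}\rangle,$$
which tends to $0$ as $\varepsilon_0\to0$, uniformly in $\ell\geq w_0$. We take $\varepsilon_0$ small.
\end{proof}

\subsection{The critical dimension}\label{four}
It remains to prove Lemma \ref{key} for $d=4$. We again widen a bump in $y=Lz$. In this dimension every doubling of the width shifts the values of $z$ near the bump by a fixed amount, always in the same direction, and we can afford about $\sqrt{\log p}$ doublings.

\begin{proof}[Proof of Lemma \ref{key} for $d=4$]
Let $w$ be large and $V_w(i)=\max(|i|,w)^{-2}$, so that $\phi_w=c_4(V_w-V_{2w})$ with a constant $c_4>0$. The vector $\mu_w=LV_w$ vanishes for $|i|<w-1$, is $O(w^{-3})$ on $\Sigma_w$ and is $O(|i|^{-6})$ for $|i|>w+1$. In particular $\|\mu_w\|_1\lesssim1$. Let $h=w^{3/4}$, let $S_w$ be a maximal $h$-separated subset of $\Sigma_w$, and let $\mu_w'$ arise from $\mu_w$ by moving the mass at each site to a nearest point of $S_w$.

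The Green function of $L$ on $\Z^4$ satisfies $G(i)=c|i|^{-2}+O(|i|^{-4})$, see \cite[Theorem 4.3.1]{ll}. We have $V_w=G*\mu_w$, since the difference is harmonic and vanishes at infinity. We claim that $V_w'=G*\mu_w'$ satisfies
\begin{equation}\label{sparse}
\|V_w'-V_w\|\lesssim w^{-1/5}.
\end{equation}
If $|i-s|\leq m$ and $m\geq2$, then $G(\cdot-i)-G(\cdot-s)$ has norm $O(\sqrt{\log m})$, and it is $O(m|j-s|^{-3})$ at sites $j$ with $|j-s|>2m$. So the sites outside $\Sigma_w$ contribute at most $C\sum_{|i|>w}|i|^{-6}\sqrt{\log|i|}\lesssim w^{-1}$ to \eqref{sparse}.

For a site $i\in\Sigma_w$ whose mass is moved to $s$, we split $G(\cdot-i)-G(\cdot-s)$ at distance $2h$ from $s$. A ball of radius $m\geq1$ contains $O(m^3)$ points of $\Sigma_w$. Hence each $s$ receives absolute mass $O((h/w)^3)$ from $\Sigma_w$, out of a total of $O(1)$. The balls of radius $2h$ around the points of $S_w$ have bounded overlap, so the near parts add up to a vector of squared norm $O((h/w)^3\log w)$. At a site $j$, the far parts add up to at most
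$$ Chw^{-3}\sum_{i\in\Sigma_w}(1+|j-i|)^{-3}\lesssim\frac{h\log w}{(w+|j|)^3},$$
a vector of norm $O((h/w)\log w)$. This proves \eqref{sparse}.

Let $S=S_w\cup S_{2w}$, which is $h$-separated. The vector $V_w'-V_{2w}'\in\ell^2$ lies in the kernel of $H_S$, so \eqref{sparse} gives $\|e^{-tH_S}\phi_w-\phi_w\|\lesssim w^{-1/5}$ for all $t$. We take $R=p^{1/8}$ and $t=w^5R^4$. By Lemma \ref{erase}, for $\varepsilon\leq 1/3$ and $w/(1+\varepsilon)\leq w'\leq w$,
\begin{equation}\label{step4}
\|e^{-tH_S}\phi_{w'}-\phi_w\|\lesssim\varepsilon^2+w^{-1/5}+\frac{\varepsilon}{\sqrt{\log p}}.
\end{equation}

Let $\delta>0$ be small, $w_0=\delta^{-10}$, $\varepsilon_j=w_j^{-1/10}$ and $w_{j+1}=(1+\varepsilon_j)w_j$. Let $J$ be the first index with $\sum_{j<J}\varepsilon_j\geq\delta\sqrt{\log p}$. Our schedule consists of the steps \eqref{step4} for $w=w_1,\dots,w_J$. For fixed $\delta$ we have $J\leq w_J=p^{o(1)}$, so the cost is $p^{1/2+o(1)}\leq p$ for large $p$. Choose a finitely supported $z_0$ with $\|Lz_0-\phi_{w_0}\|\leq\delta$, and let $z_j$ be the value of the flow \eqref{mean} after $j$ steps. Since $\sum_j\varepsilon_j^2\lesssim\int_{w_0}^\infty w^{-11/10}dw\lesssim\delta$, adding the errors in \eqref{step4} gives
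$$ \|Lz_j-\phi_{w_j}\|\lesssim\delta\qquad\mbox{for all }0\leq j\leq J.$$

We track $M_j=\langle\mu'_{w_j},z_j\rangle$. By \eqref{mean}, $z$ does not change at silent sites, so $z_{j+1}=z_j$ on the support of $\mu'_{w_{j+1}}$. With $W=V_{w_j}-V_{w_{j+1}}$ and \eqref{sparse},
$$ M_j-M_{j+1}=\big\langle V'_{w_j}-V'_{w_{j+1}},Lz_j\big\rangle=\langle W,Lz_j\rangle+O(\varepsilon_j^2).$$
The vector $W$ is nonnegative and supported in $|i|\leq w_{j+1}$. It takes its maximum, which is comparable to $\varepsilon_jw_j^{-2}$, on all of $|i|\leq w_j$. Thus $\|W\|\lesssim\varepsilon_j$ and $\langle W,\phi_{w_j}\rangle\gtrsim\varepsilon_j$. As $\varepsilon_j\leq\delta$, we get $M_j-M_{j+1}\geq(c-C\delta)\varepsilon_j$. We now fix $\delta$ so small that $c-C\delta>0$. Then $M_0$ is a constant, and summing over $j$ gives $|M_J|\gtrsim\sqrt{\log p}$ for large $p$. Since $\|\mu'_{w_J}\|_1\lesssim1$, the vector $z^*=z_J$ satisfies
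$$ \|z^*\|_\infty\gtrsim\sqrt{\log p}.$$

It remains to compare $z^*$ with $u=z^*-(1+pL^2)^{-1}z^*$. Along \eqref{mean} we have $\frac d{dt}\|y\|^2=-2\|\dot z\|^2$, and the schedule lasts at most $p$ units of time. By Cauchy--Schwarz, $\|z^*\|\leq\|z_0\|+\sqrt p\,\|Lz_0\|\lesssim\sqrt p$. On the other hand,
$$ \|(1+pL^2)^{-1}e_0\|^2\lesssim\int_{\R^4}\frac{d\omega}{(1+p|\omega|^4)^2}\lesssim\frac1p.$$
Hence $\|u-z^*\|_\infty\lesssim1$, and $\|u\|_\infty\gtrsim\sqrt{\log p}$ for large $p$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ah} D. R. Adams and L. I. Hedberg, Function Spaces and Potential Theory, Springer, 1996.
\bibitem{av} Y. Aharonov and M. Vardi, Meaning of an individual ``Feynman path'', Phys. Rev. D 21 (1980), 2235--2240.
\bibitem{al} D. Aldous and D. Lanoue, A lecture on the averaging process, Probab. Surv. 9 (2012), 90--102.
\bibitem{brandt} A. Brandt, Algebraic multigrid theory: the symmetric case, Appl. Math. Comput. 19 (1986), 23--56.
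\bibitem{lp} Convergence of multigrid methods in $L^p$- and $W^{1,p}$-norms, preprint, arXiv:2612.47065.
\bibitem{dd} M. Derezi\'nski and X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593.
\bibitem{jjl} Y. Jiao, B. Jin and X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017), 125012.
\bibitem{kp} E. Kopeck\'a and A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271--286.
\bibitem{ll} G. Lawler and V. Limic, Random Walk: A Modern Introduction, Cambridge University Press, 2010.
\bibitem{liggett} T. Liggett, Interacting Particle Systems, Springer, 1985.
\bibitem{nsw} D. Needell, N. Srebro and R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, Math. Program. 155 (2016), 549--573.
\bibitem{rt} J. Rauch and M. Taylor, Potential and scattering theory on wildly perturbed domains, J. Funct. Anal. 18 (1975), 27--59.
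\bibitem{sau} F. Sau, Concentration and local smoothness of the averaging process, arXiv:2311.14176.
\bibitem{small} S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, arXiv:2006.16978.
\bibitem{reg} S. Steinerberger, On the regularization effect of stochastic gradient descent applied to least squares, arXiv:2007.13288.
\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
\end{thebibliography}

\end{document}
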